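# The Cost of $k$-Cohesion: Decomposition Games and Weighted Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wei model software architecture design as a coalition game among $n$ requirements, and compute a $k$-cohesive solution in time $O(n^k)$. We ask: *How far can this exponent be lowered?* We take as input the table of relevance indices, with entries of $O(\log n)$ bits, and count arithmetic at unit cost. For every $k\ge3$, we prove that finding *any* $k$-cohesive solution is at least as hard as maximum-weight $k$-clique, with no loss in the exponent. This holds for one fixed tradeoff matrix and with all pairs of requirements relevant. Conversely, when all pairs are relevant, the optimal exponent exceeds that of maximum-weight $k$-clique by at most one. Under the combinatorial $k$-clique conjecture, the exponent $k$ is optimal for combinatorial algorithms. With algebraic algorithms, we lower it to $k-0.021\lfloor (k-1)/3\rfloor$ for all decomposition games.

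## 1 Introduction

An equilibrium can guide a designer only if it can be computed. In the *decomposition game* of Liu and Wei [9], the players are software requirements and the coalitions are the components of an architecture. A solution is a partition in which no two coalitions gain by merging, and no group gains by leaving its coalition. Liu and Wei showed that it is NP-hard to decide whether a solution of high utility exists. They therefore limited the departing groups to $k$ players, and computed a *$k$-cohesive solution* in time $O(n^k)$.

This cost matters in practice. Their case study, with 60 requirements, took half a second for $k=3$ and about 1140 seconds for $k=6$. The algorithm is slow because it repeatedly finds a best coalition of size at most $k$. Yet the solution concept asks for nothing optimal. This raises a question: *Is an arbitrary $k$-cohesive solution easier to find than a best coalition of size $k$?* Two lines of research bear on it.

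**(1). Coalition formation.** Verifying that a given partition resists deviations by small groups is known to be hard in related games [8]. Such results do not bound the cost of a search, since the algorithm may choose a partition that is easy to verify. A lower bound has to control every solution of the game.

**(2). Fine-grained complexity.** The natural benchmark for a running time of $n^k$ is the weighted $k$-clique problem. It was long conjectured to need time $n^{k-o(1)}$, until Alman and Vassilevska Williams refuted this [2]. Its exponent is unknown. We therefore state our main results as reductions, which depend on no conjecture.

**Our contribution.** We reduce maximum-weight $k$-clique to finding any $k$-cohesive solution, keeping the same $k$ and using linearly many requirements (Thm. 1). In the other direction, we compute a solution from $\tilde O(n)$ weighted $(k-1)$-clique instances (Thm. 2).

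Let $\pi_k$ be the exponent of maximum-weight $k$-clique. Let $\delta_k^+$ be the exponent of finding a $k$-cohesive solution from the relevance table, when all pairs are relevant. In the cost model of Section 2.3, the two theorems give
$$\pi_k\ \le\ \delta_k^+\ \le\ \pi_{k-1}+1\ \le\ \pi_k+1\qquad(k\ge3).$$
Improving the exponent of Liu and Wei by combinatorial means would thus refute the combinatorial $k$-clique conjecture (Cor. 1). Algebraic methods do improve it, for all games and every $k\ge4$ (Cor. 2).

**Paper organisation.** Section 2 recalls the game. Section 3 proves the lower bound and Section 4 presents the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2 Decomposition Games

### 2.1 Relevance and Utility

An *attribute primitive* [9] has a set $R$ of $n$ requirements. Each is either *functional* or a *scenario*, and the scenarios are partitioned into *general scenarios*. The primitive also has a family $\mathcal C\subseteq 2^R$ of design constraints, and dependency and derivation relations.

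These data determine a symmetric *relevance index* $\sigma(r,s)$. For a *relevant* pair it is a combination of Jaccard indices with weights $\alpha,\beta,\gamma>0$, and so is non-negative. For other pairs it is a penalty $\lambda<0$. We fix arbitrary admissible rational values of the four constants.

We need the explicit formula in only one case. Let $c(r)$ be the set of constraints containing $r$. If there are no functional requirements and $r,s$ share a constraint, then they are relevant and
$$\sigma(r,s)=\gamma\,\frac{|c(r)\cap c(s)|}{|c(r)\cup c(s)|}.$$
(As in [9, Example 2], two empty sets have Jaccard index $0$.)

A *tradeoff matrix* gives a value $T(r,s)\in\{-1,0,1\}$ to each ordered pair of scenarios. The value depends only on their general scenarios, and is $0$ when these coincide.

**Definition 1 (Utility).** For $r\in D\subseteq R$, let $\rho(r,D)=\sum_{s\in D\setminus\{r\}}\sigma(r,s)$. For a scenario $r$, let $e_r^{\pm}$ count the scenarios $s\in D$ with $T(r,s)=\pm1$. The *utility* of $D$ is
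$$\nu(D)=\sum_{\substack{\{r,s\}\subseteq D\\ r\text{ or }s\text{ functional}}}\sigma(r,s)+\sum_{\text{scenarios }r\in D}\big(e_r^+\rho(r,D)-e_r^-|\rho(r,D)|\big).\tag{1}$$

This is the utility of [9], with the effect factors grouped by their source. If all requirements are scenarios and $\sigma\ge0$, it becomes
$$\nu(D)=\sum_{\{r,s\}\subseteq D}\sigma(r,s)\,(t_r+t_s),\qquad t_r=\sum_{s\in D}T(r,s).\tag{2}$$

### 2.2 Solution Concept

**Definition 2 ($k$-cohesive solution).** A coalition $D$ is *$k$-cohesive* if $\nu(A)<\nu(D)$ for every non-empty $A\subsetneq D$ with $|A|\le k$. A partition of $R$ is *expansion-free* if $\nu(D\cup E)\le\max\{\nu(D),\nu(E)\}$ for any two of its coalitions. A *$k$-cohesive solution* is an expansion-free partition into $k$-cohesive coalitions.

We treat ties as the algorithm of [9] and the proof of its Theorem 3 do: a merge requires a strict gain. Singletons have utility $0$, so every other $k$-cohesive coalition has positive utility.

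**Example 1 (A hidden triangle).** Take general scenarios $P$ and $X$ with $T(P,X)=1$ and $T(X,P)=-1$. Testability and security are related in this way in [9]. Suppose $\sigma\ge0$. For $h\in P$ and $v,v'\in X$, equation (2) gives
$$\nu(\{h,v,v'\})=\sigma(h,v)+\sigma(h,v')-2\sigma(v,v').$$
Finding a best triple is therefore a weighted triangle problem. However, all pairs have utility $0$, so the partition into singletons is a solution. Hard optimisation alone does not make solutions hard to find.

### 2.3 Computational Problems

The bound $O(n^k)$ does not count the constraints, of which there may be $2^n$. Accordingly, our input consists of the types of the requirements and the tables $T$ and $\sigma$ of an attribute primitive. Entries of $\sigma$ are fractions of $O(\log n)$ bits, as happens whenever $|\mathcal C|$ is polynomial.

We use a word RAM that can also add, subtract and compare rational numbers, and multiply them by a word, at unit cost. Unless stated otherwise, $k$ is fixed. The notation $\tilde O$ hides polylogarithmic factors.

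The problem **Positive $k$-Clique** is the following.

> INPUT: Disjoint sets $V_1,\dots,V_k$ of size $N$, and an integer weight $w(u,v)$ of absolute value $N^{O(1)}$ for each pair from different sets.
>
> OUTPUT: Is there a *transversal* (one vertex from each $V_i$) whose pairs have positive total weight?

By binary search, this is equivalent to finding a maximum-weight or minimum-weight $k$-clique, up to logarithmic factors. **Zero $k$-Clique** asks for total weight zero instead.

The *exponent* of a problem is the infimum of those $e$ for which it can be solved deterministically in time $O(n^e)$, or $O(N^e)$, for every polynomial bound on the input numbers. We write $\pi_k$ and $\zeta_k$ for the exponents of Positive and Zero $k$-Clique. We write $\delta_k$ for that of finding a $k$-cohesive solution, and $\delta_k^+$ for its restriction to games in which all pairs are relevant.

## 3 Encoding Cliques in Decomposition Games

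We overcome the obstacle of Example 1 by dividing the players into two camps. If there is no positive clique, merges force nearly all players into one coalition. If there is a positive clique, its members would leave any such coalition.

For a function $\omega$ on pairs, $\omega(A)$ is its sum over the pairs inside $A$. For disjoint $A$ and $B$, $\omega(A,B)$ is its sum over the pairs between them.

### 3.1 Selecting a Clique

Fix an instance of Positive $k$-Clique with $k\ge3$ and weights bounded in absolute value by $W\ge1$.

**Lemma 1.** *One can construct a set $V=P\sqcup X\sqcup U$, with $P\neq\varnothing$, $|X|\ge2$ and $|V|\le3kN$, and non-negative integers $\omega$ on its pairs, with the following properties. The values of $\omega$ are polynomial in $k,N,W$, vanish inside $P$, and are positive inside $X$. For $h\in P$ and $A\subseteq X\cup U$, put*
$$Q_h(A)=(|A\cap X|-1)\,\omega(h,A)-2\omega(A).$$

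*(a) In a yes-instance, $Q_h(A)\ge1$ for some $h$ and some $A$ of size $k-1$.*

*(b) In a no-instance, $Q_h(A)\le-1$ unless $A$ is empty or a single element of $X$. In those two cases $Q_h(A)=0$ for any choice of $\omega$.*

*(c) Every $u\in U$ satisfies*
$$(|X|-|P|)\,\omega(u,P)-2|P|\,\omega(u,X)-2(|P|+1)\,\omega(u,U\setminus\{u\})\ge1.$$

*Proof.* Double all weights and subtract $1$ from those between $V_1$ and $V_2$. This preserves the answer and makes the weight of every transversal odd. Give weight $-3k^2W$ to pairs inside one $V_i$, and to pairs containing one of the dummy vertices added below. Now every $k$-set has negative weight, except for the positive transversals. All weights are bounded in absolute value by $W'=3k^2W$.

*Case $k=3$.* Let $P=V_1$, $X=V_2\cup V_3$ and $U=\varnothing$. For $h\in P$ and $v,v'\in X$, set
$$\omega(h,v)=2W'+2w(h,v),\qquad \omega(v,v')=2W'-w(v,v').$$
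Then $Q_h(A)=2\sum_{\{v,v'\}\subseteq A}w(\{h,v,v'\})$. This gives (a) and (b), and (c) is vacuous.

*Case $k\ge4$.* Let $m=k-2$, $P=V_1$ and $U=V_2$. Let $X$ be $V_3\cup\dots\cup V_k$, padded with dummies to size $3mN$. Put $H=2k|V|^2W'$. On pairs not inside $P$, let $\omega=H\kappa+\xi$, where:

| pair | $PX$ | $PU$ | $XX$ | $XU$ | $UU$ |
|---|---|---|---|---|---|
| $\kappa$ | $2$ | $2m^2$ | $4$ | $(m-1)^2$ | $2m^2$ |
| $\xi$ | $2w$ | $2w$ | $-(m-1)w$ | $-(m-1)w$ | $-(m-1)w$ |

These values of $\omega$ are positive, since $\kappa\ge1$ and $|\xi|\le kW'$.

Let $x=|A\cap X|$ and $y=|A\cap U|$. The term $\xi$ contributes at most $H$ to $Q_h(A)$ in absolute value. The term $H\kappa$ contributes $H$ times
$$(x-1)(2x+2m^2y)-4x(x-1)-2(m-1)^2xy-2m^2y(y-1)=-2\big[(x-my)^2+x(y-1)\big].$$
The bracket equals $x(x-1)$ if $y=0$, equals $(x-m)^2$ if $y=1$, and is positive if $y\ge2$. Hence $Q_h(A)\le-H$ unless $(x,y)$ is $(0,0)$, $(1,0)$ or $(m,1)$. In the last case $|A|=k-1$ and
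$$Q_h(A)=2(m-1)\,w(A\cup\{h\}).$$
This proves (a) and (b).

In (c), the term $\xi$ contributes at most $kW'(3N|X|+2N^2)\le H$ in absolute value. The term $H\kappa$ contributes $H$ times
$$2(2m-1)N|X|-2m^2N^2-4m^2(N^2-1)\ \ge\ 6m(m-1)N^2\ \ge\ 12.\qquad\square$$

### 3.2 Realising Relevance

Relevance indices cannot be prescribed freely: they must come from a family of distinct constraints. The next lemma realises a given table after a shift, a scaling and a small distortion. The distortion preserves equalities between entries, so exact cancellations survive.

**Lemma 2.** *Let $R_0$ be a set of $n_0\ge3$ scenarios. Let $\omega$ assign integers in $[0,\Omega]$ to its pairs, where $\Omega\ge3$ is an integer. One can add a set $Y$ of $O(\log(n_0\Omega))$ scenarios, called tags, and choose $O(n_0^5\Omega^2)$ constraints, so that all pairs are relevant and*
$$\sigma(r,s)=\eta\,\big(1+\varphi(\omega(r,s))\big),\qquad \sigma(z,r)\ge\eta\, n_0^3(\Omega+2)$$
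*for all distinct $r,s\in R_0$ and $z\in Y$. Here $\eta>0$, and $\varphi$ is increasing with $\varphi(0)=0$ and $|\varphi(i)-i|\le n_0^{-4}$ on $[0,\Omega]$. The table $\sigma$ can be computed in quadratically many operations.*

*Proof.* Let $d=n_0^4(\Omega+1)^2$, and choose $\ell=|Y|$ with $n_0d\le2^{\ell-1}<2n_0d$. The subsets of $Y$ form $2^{\ell-1}$ *couples* $\{S,Y\setminus S\}$, which we label as follows.

- Each pair $\{r,s\}\subseteq R_0$ labels $1+\omega(r,s)$ couples.
- Each singleton $\{r\}$ labels enough further couples that $r$ occurs in exactly $d$ labels.
- The remaining couples get the empty label.

The first two steps use at most $n_0d$ couples. For each $S\subseteq Y$, create the constraint consisting of $S$ and the label of its couple. These $2^\ell$ constraints are distinct.

For $r,s\in R_0$ we have $|c(r)|=2d$ and $|c(r)\cap c(s)|=2(1+i)$, where $i=\omega(r,s)$. Thus $\sigma(r,s)=\gamma(1+i)/(2d-1-i)$. This has the stated form with
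$$\eta=\frac{\gamma}{2d-1},\qquad \varphi(i)=i+\frac{i(1+i)}{2d-1-i}.$$
The last fraction is at most $(\Omega+1)^2/d=n_0^{-4}$.

A tag lies in exactly one member of each couple. Therefore
$$\sigma(z,r)=\frac{\gamma d}{2^{\ell-1}+d}\ge\frac{\gamma}{3n_0}\ge\frac{\eta d}{3n_0}\ge\eta\, n_0^3(\Omega+2),$$
where the last step uses $\Omega\ge3$. Two tags have relevance $\gamma/3$. These formulas give the table without listing the constraints. $\square$

### 3.3 Forcing a Large Coalition

Add four scenarios $a,b,a',b'$ to the set $V$ of Lemma 1. Call the result $R_0$, and let $n_0=|R_0|$ and $\tau=n_0^3$. Define the *camps* $L,M$ and the *target* $Z$ by
$$L=X\cup U\cup\{a,a'\},\qquad M=P\cup\{b,b'\},\qquad Z=V\cup\{a,b\}.$$
A subset of $R_0$ is *mixed* if it meets both camps. The pairs $\{a,a'\}$ and $\{b,b'\}$ will assemble their camps, and $a$ and $b$ together will reward the completion of $Z$.

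There are eight general scenarios, including the set $Y$ of tags. (For $k=3$, $U$ is empty.) The tradeoff matrix, with rows acting on columns, is
$$\begin{array}{c|rrrrrrrr}
 &X&U&P&a&b&a'&b'&Y\\\hline
X&0&0&-1&0&1&0&0&0\\
U&0&0&-1&0&-1&0&0&0\\
P&1&0&0&0&1&0&0&0\\
a&0&0&0&0&0&0&0&0\\
b&-1&0&-1&-1&0&0&0&0\\
a'&0&0&-1&1&-1&0&-1&0\\
b'&-1&-1&0&-1&1&-1&0&0\\
Y&-1&-1&-1&-1&-1&-1&-1&0
\end{array}\tag{3}$$

Multiply the weights of Lemma 1 by $5\tau$, so that the bounds $\pm1$ in (a)–(c) become $\pm5\tau$. Extend $\omega$ to $R_0$ by
$$\omega(b,v)=K_1\ \ (v\in X),\qquad \omega(a,v)=K_2\ \ (v\in X\cup P),\qquad \omega(a,b)=K_3,$$
and by $0$ on all other new pairs. We choose $K_1,K_2,K_3$ after computing their effect.

For $D\subseteq R_0$, let $D_X,D_U,D_P$ be its intersections with $X,U,P$, of sizes $x,y,p$. Let $A=D_X\cup D_U$, and let $[r]$ be $1$ if $r\in D$ and $0$ otherwise. The numbers $t_r$ in (2) are
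$$t_X=[b]-p,\qquad t_U=-[b]-p,\qquad t_P=x+[b],\qquad t_a=0,$$
$$t_b=-x-p-[a],\qquad t_{a'}=[a]-|D\cap M|,\qquad t_{b'}=[b]-|D\cap L|.$$
Define
$$\theta(D)=\sum_{\{r,s\}\subseteq D}(t_r+t_s),\qquad \mu(D)=\sum_{\{r,s\}\subseteq D}\omega(r,s)(t_r+t_s).$$
Since $\theta(D)=(|D|-1)\sum_{r\in D}t_r$, substitution gives
$$\theta(D)=(|D|-1)\Big(-y([b]+p)-[a][b]+[a']\big([a]-|D\cap M|\big)+[b']\big([b]-|D\cap L|\big)\Big).\tag{4}$$

The sum $\mu(D)$ has four parts.

- Pairs inside $V$ give $(x-p)\,\omega(D_P,A)-2p\,\omega(A)+2[b]\big(\omega(D_P,D_X)+\omega(D_X)-\omega(D_U)\big)$.
- Pairs between $b$ and $X$ give $-[b]K_1x(x-1+2p+[a])$.
- Pairs between $a$ and $X\cup P$ give $[a]K_2(xt_X+pt_P)=[a][b]K_2(x+p)$.
- The pair $\{a,b\}$ gives $-[a][b]K_3(x+p+1)$.

Hence
$$\mu(D)=\mu_0(D)+[a][b]\big((K_2-K_3)(x+p)-K_3\big),\tag{5}$$
where
$$\begin{aligned}\mu_0(D)={}&\sum_{h\in D_P}Q_h(A)-(p-1)\,\omega(D_P,A)\\&-[b]\Big(K_1x(x-1+2p+[a])-2\omega(D_P,D_X)-2\omega(D_X)+2\omega(D_U)\Big).\end{aligned}$$
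If $K_1$ is at least every weight inside $V$, then $2\omega(D_P,D_X)\le2K_1xp$ and $2\omega(D_X)\le K_1x(x-1)$. It follows that
$$\mu_0(D)\le\sum_{h\in D_P}Q_h(A)-[a][b]K_1x.\tag{6}$$

Choose $K_1=\omega(V)$. Since $Q_h(X\cup U)\le|X|\,\omega(h,X\cup U)$, inequality (6) gives $\mu_0(Z)\le0$. Now put
$$q=|X|+|P|,\qquad \Delta=2\tau-\mu_0(Z)>0,\qquad K_2=q\Delta,\qquad K_3=(q-1)\Delta.$$
Then (5) becomes
$$\mu(D)=\mu_0(D)+[a][b]\,\Delta\,(x+p-q+1).\tag{7}$$
In particular, $\mu(D)=2\tau$ whenever $Z\subseteq D\subseteq R_0$.

Finally, apply Lemma 2 to $\omega$, with $\Omega$ its largest value. This defines an attribute primitive on $R=R_0\cup Y$. From now on we measure utility in units of $\eta$.

**Lemma 3.** *This game has the following properties.*

1. *A coalition containing a tag has utility at most $0$.*
2. *A coalition $D\subseteq L$ has utility $|D|-1$ if it contains $a$ and $a'$, and $0$ otherwise. The same holds for $M$ with $b$ and $b'$.*
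3. *If $Z\subseteq D\subseteq R_0$, then $n_0<\nu(D)<2\tau+1$.*
4. *In a yes-instance, some $k$-subset of $V$ has utility greater than $2\tau+1$.*
5. *In a no-instance, every mixed $D\subseteq R_0$ with $Z\not\subseteq D$ has utility at most $0$.*

*Proof.* A tilde marks a quantity computed from $\tilde\omega=\varphi\circ\omega$ in place of $\omega$. For $D\subseteq R_0$, the absolute values of the coefficients $t_r+t_s$ sum to at most $\tau$. By (2) and Lemma 2,
$$\nu(D)=\tilde\mu(D)+\theta(D),\qquad |\tilde\mu(D)-\mu(D)|<1,\qquad|\theta(D)|\le\tau.$$
Likewise $|\tilde Q_h(A)-Q_h(A)|<1$. As $\varphi$ preserves zeros, equalities and order, (5) and (6) also hold for $\tilde\omega$, with $\varphi(K_i)$ in place of $K_i$.

*Item 1.* Let $D_0=D\cap R_0$. If $D_0$ is empty, all $t_r$ vanish. Otherwise each tag has $t_z=-|D_0|$, while each $r\in D_0$ has the same value $t_r\le|D_0|-1$ in $D$ as in $D_0$. So every pair containing a tag has coefficient at most $-1$ in (2). By Lemma 2, one pair between a tag and $D_0$ already offsets $\nu(D_0)\le\tau(\Omega+2)$.

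*Item 2.* Inside $L$ we have $p=[b]=0$. Inside $M$ we have $A=\varnothing$ and $[a]=0$. In both cases (5) gives $\tilde\mu(D)=0$, and (4) gives the stated value.

*Item 3.* Here $\mu(D)=2\tau$. By (4), $\theta\le0$ on every mixed set. Thus $n_0<\tau-1<\nu(D)<2\tau+1$.

*Item 4.* Take $h$ and $A$ from Lemma 1(a). Then $\mu(A\cup\{h\})=Q_h(A)\ge5\tau$, so $\nu(A\cup\{h\})>4\tau-1>2\tau+1$.

*Item 5.* Since $\theta(D)\le0$, it suffices to show $\tilde\mu(D)\le0$. By Lemma 1(b), every $Q_h(A)$ and every $\tilde Q_h(A)$ is at most $0$. There are three cases.

- Suppose $D$ omits $a$ or $b$. Then (5) and (6), applied to $\tilde\omega$, give $\tilde\mu(D)\le0$.
- Suppose $a,b\in D$ and $x+p<q$. By (6) and (7), $\mu(D)\le-K_1x-\Delta(q-1-x-p)$. Both terms are non-positive integers. The first is negative if $x\ge1$, and the second is negative if $x=0$, because $|X|\ge2$. So $\mu(D)\le-1$ and $\tilde\mu(D)<0$.
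- Suppose $D$ contains $X\cup P\cup\{a,b\}$ but omits some $u\in U$. Adding $u$ increases $\mu$ by
$$(|X|-|P|)\,\omega(u,P)-2|P|\,\omega(u,X)-2(|P|+1)\,\omega(u,D_U),$$
which is at least $5\tau$ by Lemma 1(c). Adding all the missing members of $U$ in turn brings $\mu$ to $2\tau$. So $\mu(D)\le-3\tau$ and $\tilde\mu(D)<0$. $\square$

### 3.4 The Lower Bound

**Theorem 1 (Lower bound).** *Let $k\ge3$. From an instance of Positive $k$-Clique with parts of size $N$ and weights bounded by $W$, one can construct an attribute primitive with $n\le3kN+O(\log(kNW))$ requirements, and a set $Z$ of requirements, such that:*

- *in a yes-instance, no $k$-cohesive solution has a coalition containing $Z$;*
- *in a no-instance, every $k$-cohesive solution has a coalition containing $Z$.*

*All requirements are scenarios, all pairs are relevant, and the tradeoff matrix is (3). The relevance table takes $O(n^2)$ arithmetic operations to compute, and the constraints can be listed in time polynomial in $k,N,W$. In particular, $\delta_k\ge\delta_k^+\ge\pi_k$.*

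*Proof.* We use the game of Section 3.3. Its size and construction time follow from Lemmas 1 and 2, since $\Omega$ is polynomial in $k,N,W$. Item numbers refer to Lemma 3.

In a yes-instance, a coalition containing $Z$ has utility below $2\tau+1$, by items 1 and 3. It properly contains the $k$-set of item 4, so it is not $k$-cohesive.

Now take a no-instance, and suppose some $k$-cohesive solution has no coalition containing $Z$. Its coalitions with more than one member have positive utility. By items 1 and 5, the tags are singletons and every other coalition lies within one camp.

If $a$ and $a'$ were in different coalitions, both would have utility $0$ by item 2, and so both would be singletons. Their union has utility $1$, contrary to expansion-freedom. Thus one coalition $D$ contains $a$ and $a'$. Any other coalition $E\subseteq L$ would satisfy $\nu(D\cup E)>\nu(D)>\nu(E)$, so $D=L$.

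In the same way, $M$ is a coalition. But items 2 and 3 give $\nu(L\cup M)>n_0>\max\{\nu(L),\nu(M)\}$, which contradicts expansion-freedom. $\square$

The *combinatorial $k$-clique conjecture* (see [1]) states that no combinatorial algorithm detects a $k$-clique in an $N$-vertex graph in time $O(N^{k-\varepsilon})$, for any $\varepsilon>0$. The word "combinatorial" is informal and excludes methods such as fast matrix multiplication. It covers both the algorithm of [9] and our reduction.

**Corollary 1.** *The following hold even for the matrix (3), with all pairs relevant.*

*(a) Under the combinatorial $k$-clique conjecture, there are no $k\ge3$ and $\varepsilon>0$ for which a combinatorial algorithm finds a $k$-cohesive solution from the relevance table in time $O(n^{k-\varepsilon})$.*

*(b) Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds a $k$-cohesive solution in time $f(k)\,(n+|\mathcal C|)^{O(1)}$ with $f$ computable, even when given the full list of constraints.*

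*Proof.* Given a graph, let $V_1,\dots,V_k$ be copies of its vertex set. Give weight $0$ to copies of adjacent vertices and $-1$ to other pairs. Then add $1$ to all weights between $V_1$ and $V_2$. The positive transversals are exactly the $k$-cliques, and $W=1$. Apply Theorem 1. For (b), recall that Clique is W[1]-hard [6]. $\square$

*Remark.* The no-instance argument uses cohesion only to know that non-singleton coalitions have positive utility. Moreover, increasing the multiplier $5\tau$ raises the utility in item 4 and leaves item 3 unchanged. So the reduction also works if non-singleton coalitions need only have positive utility within a prescribed polynomial factor of their best subset of size at most $k$.

## 4 Solving Decomposition Games with Cliques

We now show that weighted clique algorithms also suffice. Call a coalition *small* if it has between $1$ and $k$ members. One coalition is *better* than another if it has higher utility, or equal utility and fewer members.

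**Lemma 4.** *Fix $k\ge3$. Given $v\in R'\subseteq R$, a best small subset of $R'$ containing $v$ can be found in time $\tilde O(n^2)$, plus $\tilde O(1)$ calls to Zero $(k-1)$-Clique with parts of size $n$. If all pairs are relevant, Positive $(k-1)$-Clique may be used instead.*

*Proof.* We maximise utility for each size $j\le k$ and compare the results. Sizes $1$ and $2$ are handled by enumeration, so let $j\ge3$.

*Rounding.* Let $B=n^{O(1)}$ bound the denominators of $\sigma$. By (1), the utility of a small coalition is an integer combination of at most $k^2$ entries. Two distinct such utilities therefore differ by at least $B^{-2k^2}$. Multiply $\sigma$ by $3k^3B^{2k^2}$ and round down. Rounding changes each scaled utility by at most $k^3$, so a maximiser for the new table is a maximiser for the old one. We may thus assume that $\sigma$ has polynomially bounded integer entries.

*Fixing a pattern.* By binary search on the utility, followed by halving of the candidate sets, it suffices to answer $O(\log n)$ questions of this form. Given $V_2,\dots,V_j\subseteq R'$, are there distinct $r_1=v$, $r_2\in V_2,\dots,r_j\in V_j$ whose coalition $D$ has utility above a given threshold?

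We try each of the constantly many *patterns*. A pattern specifies which $r_i$ are functional, the values $T(r_i,r_l)$, and whether each $\rho(r_i,D)$ is negative. Call a pair *forbidden* if it repeats a requirement or violates the specified types or values of $T$.

Under a fixed pattern, (1) is a sum of pair weights. We need a transversal that exceeds the threshold, has the specified signs, and has fewer than one forbidden pair. These are at most $k+2$ conditions, each saying that a sum of integer pair weights is positive. Constants and terms involving $v$ can be absorbed into pairs among $r_2,\dots,r_j$, which leaves $j-1$ parts. We pad to $k-1$ parts of size $n$ by adding parts with zero weights and duplicating vertices.

If all pairs are relevant, then $\rho\ge0$ and the sign conditions disappear. Giving forbidden pairs a large negative weight then leaves one instance of Positive $(k-1)$-Clique.

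*From inequalities to equations.* In general we use a standard scaling argument (cf. [13]). For integers $y_1,\dots,y_g$, put $s_l=\sum_i\lfloor y_i/2^l\rfloor$. Then
$$2s_{l+1}\le s_l\le2s_{l+1}+g,$$
and $s_l\le0$ once $2^l>\max_i|y_i|$. If some $s_l$ is positive, then so is $s_0$. Conversely, if $s_0>0$, the last positive $s_l$ is at most $g$. Hence $s_0>0$ exactly when $s_l\in\{1,\dots,g\}$ for some $l$.

Each condition is therefore a disjunction of $O(\log n)$ equations in pair weights. We try all ways of choosing one equation $E_i=0$ per condition. Let $G=n^{O(1)}$ be an integer exceeding every possible $|E_i|$. The chosen equations all hold exactly when $\sum_iG^iE_i=0$, which is an instance of Zero $(k-1)$-Clique. $\square$

The algorithm of [9] repeatedly removes a best small coalition. It is enough to remove one that no overlapping small coalition beats. Procedure 1 finds these by following a chain of improvements.

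**Procedure 1** $\mathsf{Chain}(R,k)$

```
1  R' ← R; start with an empty stack
2  while R' is not empty do
3      if the stack is empty then push a singleton from R'
4      S  ← the top of the stack
5      S' ← a best small subset of R' that meets S
6      if S' is better than S then push S'
7      else output S; R' ← R' \ S
8           pop S, and also pop the set below it if there is one
```

**Lemma 5.** *Procedure 1 makes at most $3n$ iterations and outputs a partition of $R$. Every small coalition $A$ meets an output set that is at least as good as $A$.*

*Proof.* Let $S_1,\dots,S_h$ be the stack, from bottom to top. We maintain three properties: each $S_i$ lies in $R'$; each $S_{i+1}$ is better than $S_i$; and $S_{i+1}$ is at least as good as every small subset of $R'$ that meets $S_i$.

Pushes preserve these properties. For $i\le h-2$, the set $S_h$ is better than $S_{i+1}$, so it is disjoint from $S_i$. Thus removing $S_h$ from $R'$ and popping two sets also preserves them.

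There are at most $n$ outputs, and so at most $2n$ pops. Only finitely many pushes occur between outputs, since the sets strictly improve. The procedure therefore ends, and its stack is then empty. So there are at most $2n$ pushes and $3n$ iterations.

Finally, let $S$ be the first output set that meets $A$. When $S$ is output, $A$ still lies in $R'$. By lines 5–7, $A$ is not better than $S$. $\square$

**Theorem 2 (Upper bound).** *Fix $k\ge3$. In the model of Section 2.3, a $k$-cohesive solution of any decomposition game can be found in time $\tilde O(n^3)$, plus $\tilde O(n)$ calls to Zero $(k-1)$-Clique with parts of size $n$. If all pairs are relevant, Positive $(k-1)$-Clique may be used instead.*

*Proof.* Run Procedure 1, implementing line 5 by at most $k$ applications of Lemma 4. Then, as in [9], repeatedly merge two coalitions whose union has higher utility than both. The resulting partition is expansion-free.

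Let $A$ be a small proper subset of a final coalition $D$, and let $S$ be the set given by Lemma 5. Since $S$ meets $D$, we have $S\subseteq D$. If $S=D$, then $A$ has fewer members than $S$ but is not better, so $\nu(A)<\nu(D)$. Otherwise $D$ arose from $S$ through merges, so $\nu(A)\le\nu(S)<\nu(D)$. Hence $D$ is $k$-cohesive.

It remains to bound the cost of merging. For each requirement $r$ and current coalition $E$, store the total relevance of $r$ to the functional members of $E\setminus\{r\}$, and separately to its scenarios. Store also the numbers of $s\in E$ with $T(r,s)=1$ and with $T(r,s)=-1$. A merge updates these data in $O(n)$ operations. By (1), they give the utility of any union of two coalitions in $O(n)$ operations. Fewer than $2n$ coalitions ever appear and each pair is tested once, so the total is $O(n^3)$. $\square$

**Corollary 2.** *For every $k\ge3$,*
$$\pi_k\le\delta_k^+\le\pi_{k-1}+1\le\pi_k+1$$
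*and*
$$\pi_k\le\delta_k\le\zeta_{k-1}+1\le k-0.021\Big\lfloor\frac{k-1}3\Big\rfloor.$$

*Proof.* The lower bounds are Theorem 1. Both $\pi_{k-1}$ and $\zeta_{k-1}$ are at least $2$, because the weights must be read. The clique calls therefore dominate the cost in Theorem 2. Adding a part with zero weights shows that $\pi_{k-1}\le\pi_k$.

For the last inequality we use [4, Thm. 1.5]: a zero-weight triangle in an $N$-vertex graph with polynomially bounded integer weights can be detected deterministically in time $O(N^{2.979})$. Write $k-1=3i+j$ with $0\le j\le2$. Following [11], enumerate the vertices in $j$ parts and group the other parts into three sets of $i$-tuples. This leaves $N^j$ triangle instances on $3N^i$ vertices. So $\zeta_{k-1}\le j+2.979\,i=k-1-0.021\,i$. $\square$

## 5 Related Work

The closest work is that of Liu and Wei [9], to whom the game, its solution concept and the merging phase of our algorithm are due. Their hardness theorem concerns solutions that reach a prescribed utility. It assumes $\lambda<-\gamma$ and encodes the input graph in the tradeoff matrix. Theorem 1 concerns arbitrary $k$-cohesive solutions, uses a fixed matrix, and holds for every $\lambda$. We know of no earlier published lower bound for finding a $k$-cohesive solution, nor of an improvement on $O(n^k)$.

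Since all members of a coalition receive the same payoff, decomposition games are hedonic games with the common ranking property. The greedy construction of stable partitions in such games goes back to Farrell and Scotchmer [7]. Caskurlu and Kizilkaya [5] prove that finding a partition that is also Pareto optimal is NP-hard. Apt and Witzel [3] study merge and split rules in general. For additively separable hedonic games, Hanaka, Köhler and Lampis [8] show that verifying stability against groups of size at most $k$ is coW[1]-hard, and that deciding existence is NP-complete for $k\ge3$. In our problem a solution always exists, and a departing group must lie within one coalition.

Our algorithm borrows several known techniques. Procedure 1 adapts the locally dominant choices of Preis [12] and the nearest-neighbour chains of hierarchical clustering [10]. The passage from inequalities to equations follows Vassilevska Williams and Williams [13], and the grouping into triangles is due to Nešetřil and Poljak [11]. The numerical saving in Corollary 2 comes from the subcubic triangle algorithm of Alman and Vassilevska Williams [2], as improved by Bringmann and Gorbachev [4].

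## 6 Conclusion and Future Work

The freedom to return any $k$-cohesive solution does not avoid weighted clique search. Every improvement to the exponent of the Liu–Wei algorithm yields the same exponent for maximum-weight $k$-clique. When all pairs are relevant, the optimal exponents of the two problems differ by at most one, whatever their values turn out to be.

Three questions remain open:

- Is $\delta_k^+=\pi_k$? In particular, our algorithm does not beat cubic time for $k=3$.
- Can Positive Clique replace Zero Clique when some pairs are irrelevant? The obstacle is the absolute value in (1).
- Which tradeoff matrices admit the lower bound? Our proof uses the matrix (3). It does not settle the six-attribute matrix displayed in [9], or games without scenarios.
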